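# A Short Convergence Proof for the Modified Self-Scaling Memoryless BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) modified the self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno (SSML-BFGS) method so that it generates sufficient descent directions. For their choices of the parameters and the improved Wolfe line search, they showed that $\liminf\|g_k\|=0$ if the iterates are bounded and the objective function is bounded below with a Lipschitz continuous gradient. Their proof rests on the analysis of Gilbert and Nocedal, which estimates step lengths and products of conjugate gradient parameters over blocks of iterations. We give a self-contained proof that replaces this analysis by a one-step inequality for a potential function. The iterates are still assumed to be bounded, but the objective function need only be continuously differentiable.

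**Keywords** Unconstrained optimization · Memoryless BFGS method · Conjugate gradient method · Global convergence · Potential function

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The SSML-BFGS method of Perry [1] and Shanno [2] is both a quasi-Newton method and a three-term conjugate gradient method. It underlies the algorithms CG_DESCENT of Hager and Zhang [3] and CGOPT of Dai and Kou [4]. Kou and Dai [5] improved its practical performance by damping the third term of the search direction and truncating the coefficient of the second. Their main result [5, Theorem 4.2] concerns nonconvex functions that are bounded below and have a Lipschitz continuous gradient. It states that the gradients tend to zero along a subsequence whenever the iterates are bounded.

Such results are delicate. With exact line searches the untruncated method becomes the Polak–Ribière–Polyak method, which may fail to converge, as Powell [6] showed. The standard proof for truncated methods is due to Gilbert and Nocedal [7]. It assumes that the gradients stay away from zero and has three stages. First, the changes in the normalized directions are shown to be square summable. Next, $\|d_k\|^2$ is expanded into a sum of products of conjugate gradient parameters, which yields arbitrarily long and late blocks of iterations where most steps are large. Finally, the steps of one such block are added up to contradict boundedness. Hager and Zhang [3] arranged the argument differently, bounding first the total step length in each block and then the products. Kou and Dai carry out the first stage for their method and refer to [7] and [4] for the remainder. The framework of [7] is also the basis of later extensions; see, for example, [8, 9].

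In this paper we show that neither blocks nor products are needed. We keep two observations of Gilbert and Nocedal: long directions turn slowly, and a direction can grow only after a large step. We combine them in the function
$$V_k=\ln\|d_k\|-K\,\frac{x_k^Td_k}{\|d_k\|},$$
where $K$ is a constant. If the iterates are bounded and the gradients stay away from zero, then $V_k\to+\infty$. Yet a comparison of two consecutive terms shows that $V_k$ eventually decreases. We have not found this function in earlier analyses. As a by-product, Lipschitz continuity of the gradient can be dropped from the theorem of Kou and Dai. (For a different, modified Polak–Ribière–Polyak method, convergence without this assumption was obtained in [10].)

Section 2 collects two consequences of the line search. Section 3 describes the method and verifies sufficient descent. Section 4 treats uniformly convex functions and then general functions, and Sect. 5 concludes. The convergence proofs use no result from the literature.

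## 2 Preliminaries

We study the problem of minimizing $f(x)$ over $x\in\mathbb R^n$ under the following standing assumption.

**Assumption 2.1** The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable.

The iterates have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1}$$
We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean. The stepsize satisfies the improved Wolfe conditions of [4],
$$f_{k+1}\le f_k+\min\{\epsilon|f_k|,\ \delta\alpha_kg_k^Td_k+\eta_k\}, \tag{2}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$
where $\epsilon>0$, $0<\delta<\sigma<1$, $\eta_k\ge0$ and $\sum_k\eta_k<\infty$. The ordinary Wolfe conditions imply (2) and (3). It is convenient to put
$$t_k=\frac{g_{k+1}^Td_k}{d_k^Ty_k}. \tag{4}$$
The following facts are standard.

**Lemma 2.1** *If $g_k^Td_k<0$ and (3) holds, then*
$$d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0,\qquad |t_k|\le\frac1{1-\sigma}. \tag{5}$$
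*If $g_k^Td_k<0$ and (2) holds for all $k$, and $\{f_k\}$ is bounded below, then*
$$\sum_{k\ge1}\alpha_k|g_k^Td_k|<\infty. \tag{6}$$

*Proof* Subtracting $g_k^Td_k$ from both sides of (3) gives the first part of (5). The second follows because $1-t_k=|g_k^Td_k|/d_k^Ty_k$ lies in $(0,1/(1-\sigma)]$. To obtain (6), sum the inequalities $\delta\alpha_k|g_k^Td_k|\le f_k-f_{k+1}+\eta_k$. □

## 3 The Modified SSML-BFGS Method

Since $g_{k+1}^Ts_k=t_k\,s_k^Ty_k$, the three-term direction of [5, (13)–(15)] can be written as
$$d_{k+1}=-g_{k+1}+\beta_kd_k+\xi_kt_ky_k,\qquad 0\le\xi_k\le1, \tag{7}$$
$$\beta_k=\frac{g_{k+1}^Ty_k-t_k\left(\|y_k\|^2+\tau_ks_k^Ty_k\right)}{d_k^Ty_k}. \tag{8}$$
The value $\xi_k=1$ gives a multiple of the original SSML-BFGS direction. In [5] the scaling parameter is taken from the interval of Oren and Luenberger [11],
$$\frac{s_k^Ty_k}{\|s_k\|^2}\le\tau_k\le\frac{\|y_k\|^2}{s_k^Ty_k}. \tag{9}$$
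When $\beta_k$ is too small, it is truncated and the third term is dropped. For a fixed $\zeta\in(0,1)$, this gives
$$d_{k+1}=-g_{k+1}+\zeta\,\frac{g_{k+1}^Td_k}{\|d_k\|^2}\,d_k. \tag{10}$$

**Algorithm 3.1** (Kou and Dai [5])

*Step 0.* Choose $x_1$. Set $d_1=-g_1$ and $k=1$. Stop if $g_1=0$.

*Step 1.* Find $\alpha_k>0$ satisfying (2) and (3), and form $x_{k+1}$ by (1). Stop if $g_{k+1}=0$.

*Step 2.* If a restart is requested, set $d_{k+1}=-g_{k+1}$. Otherwise use (7) if $\beta_k\ge\zeta g_{k+1}^Td_k/\|d_k\|^2$, and (10) if not.

*Step 3.* Increase $k$ by one and return to Step 1.

The restart rule is arbitrary, and restarts need not occur at all. We impose two conditions on the parameters, with fixed constants $T>0$, $\xi\in[0,1)$ and $c_0>0$. The first is
$$0\le\tau_k\le T\left(1+\frac{\|y_k\|^2}{s_k^Ty_k}\right). \tag{11}$$
It covers (9) as well as every bounded nonnegative sequence. The second is that, whenever (7) is used,
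$$\xi_k\le\xi\qquad\text{or}\qquad g_{k+1}^Td_{k+1}\le-c_0\|g_{k+1}\|^2. \tag{12}$$
It covers both strategies of [5]. Strategy (i) sets $\xi_k=\xi$, and strategy (ii) uses a larger value only if the second inequality in (12) holds. The restriction $\xi<1$ is also needed in [5] for both strategies, since the descent constant $1-(1+\xi)^2/4$ in Lemma 3.1 of that paper must be positive.

Sufficient descent follows by completing a square, as in [3–5].

**Lemma 3.1** *Assume that $d_k^Ty_k>0$ and $\tau_k\ge0$. If $d_{k+1}$ equals $-g_{k+1}$, or is given by (10), or is given by (7) subject to (12), then*
$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2,\qquad c=\min\left\{c_0,\ 1-\zeta,\ 1-\tfrac14(1+\xi)^2\right\}>0. \tag{13}$$

*Proof* The first case is clear, and the second follows from the Cauchy–Schwarz inequality. In the third case, (4), (8) and $\tau_ks_k^Ty_k\ge0$ give
$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2+(1+\xi_k)\,g_{k+1}^T(t_ky_k)-\|t_ky_k\|^2\le-\left(1-\tfrac14(1+\xi_k)^2\right)\|g_{k+1}\|^2 .$$
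Together with (12), this proves (13). □

Starting from $d_1=-g_1$ and applying Lemmas 2.1 and 3.1 alternately, we see that (5) and $g_k^Td_k\le-c\|g_k\|^2$ hold at every iteration. In particular, all denominators above are positive.

## 4 Global Convergence Analysis

From now on the iteration is assumed not to terminate, so that $g_k\ne0$ for all $k$. For completeness we begin with the uniformly convex case [5, Theorem 4.1]. The argument is essentially that of [5], and it is not used afterwards.

**Theorem 4.1** *Assume that $\nabla f$ is Lipschitz continuous with constant $L$ and that, for some $\mu>0$,*
$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2\quad\text{for all }x,z\in\mathbb R^n.$$
*Consider the iteration (1)–(3) with $d_1=-g_1$ and the untruncated directions (7), subject to (9) and (12). Then $g_k\to0$.*

*Proof* Put $\kappa=L/\mu$. Then $\|d_k\|\|y_k\|\le L\|d_k\|\|s_k\|\le\kappa\,d_k^Ty_k$. Hence, by (4), (8) and (9),
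$$|t_k|\|y_k\|\le\kappa\|g_{k+1}\|,\qquad|\beta_k|\|d_k\|\le\kappa(1+2\kappa)\|g_{k+1}\|.$$
Thus $\|d_k\|\le A\|g_k\|$ for all $k$, with $A=1+2\kappa+2\kappa^2$. By (5) and (13),
$$(1-\sigma)c\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2\le LA^2\alpha_k\|g_k\|^2,$$
so $\alpha_k$ is bounded away from zero. A uniformly convex function is bounded below, and so (6) and (13) yield $\sum_k\|g_k\|^2<\infty$. □

For general functions, the heart of the proof is the next lemma. It is a statement about sequences and does not involve $f$.

**Lemma 4.1** *Let $\{x_k\}$ be a bounded sequence of the form (1). Assume that there are constants $M,K\ge0$ and numbers $b_k$ such that, for all $k$,*
$$\|d_{k+1}-b_kd_k\|\le M,\qquad0\le b_k\le\tfrac12+K\|s_k\|. \tag{14}$$
*Then $\|d_k\|$ does not tend to infinity.*

*Proof* Suppose that $r_k=\|d_k\|\to\infty$. For large $k$, put
$$u_k=d_k/r_k,\qquad V_k=\ln r_k-Kx_k^Tu_k .$$
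Since $\{x_k\}$ is bounded, $V_k\to+\infty$.

Because $b_k\ge0$, the first condition in (14) gives $|r_{k+1}-b_kr_k|\le M$. Therefore
$$r_{k+1}\|u_{k+1}-u_k\|=\|(d_{k+1}-b_kd_k)+(b_kr_k-r_{k+1})u_k\|\le2M,$$
and so $u_{k+1}-u_k\to0$. As $s_k=\|s_k\|u_k$ and $\{x_k\}$ is bounded, it follows that
$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1). \tag{15}$$
The inequality $\ln a\le a-1$ and the second condition in (14) give
$$\ln r_{k+1}-\ln r_k\le\frac{r_{k+1}}{r_k}-1\le b_k-1+\frac M{r_k}\le K\|s_k\|-\frac12+o(1). \tag{16}$$
Subtracting $K$ times (15) from (16), we obtain
$$V_{k+1}-V_k\le-\tfrac12+o(1),$$
which contradicts $V_k\to+\infty$. □

The estimate for $u_{k+1}-u_k$ goes back to [7, Lemma 4.1], although we need only convergence to zero. In applying Lemma 4.1 we absorb negative coefficients of $d_k$ into the bounded remainder, a device used in [3] and, in a similar form, in [4, 5]. The resulting theorem contains [5, Theorem 4.2].

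**Theorem 4.2** *Let $f$ satisfy Assumption 2.1, and let $\{x_k\}$ be generated by Algorithm 3.1 with parameters satisfying (11) and (12). If $\{x_k\}$ is bounded, then*
$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof* Otherwise there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. The iterates lie in a closed ball, on which $f$ and $\nabla f$ are bounded and $\nabla f$ is uniformly continuous. In particular $s_k$, $g_k$ and $y_k$ are bounded. By Lemmas 2.1 and 3.1, $t_k$ is bounded and
$$d_k^Ty_k\ge(1-\sigma)c\gamma^2,\qquad\alpha_k\to0. \tag{17}$$
If $d_k$ were bounded along a subsequence, then along it we would have $s_k\to0$, hence $y_k\to0$ and $d_k^Ty_k\to0$, contrary to (17). Thus $\|d_k\|\to\infty$. By Lemma 4.1, we reach a contradiction once (14) is verified.

Let $b_k=\beta_k$ if (7) is used and $\beta_k\ge0$, and let $b_k=0$ in all other cases. In those other cases, Step 2 ensures that the coefficient of $d_k$ in $d_{k+1}$ is at most $\zeta\|g_{k+1}\|/\|d_k\|$ in absolute value. So in every case
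$$\|d_{k+1}-b_kd_k\|\le2\|g_{k+1}\|+|t_k|\|y_k\|,$$
and the right-hand side is bounded. This is the first condition in (14).

By (11), $0\le\tau_ks_k^Ty_k\le T(\|s_k\|+\|y_k\|)\|y_k\|$. The numerator in (8) is therefore at most a constant times $\|y_k\|$ in absolute value, and (17) gives $b_k\le C\|y_k\|$ for some constant $C$. Consequently $b_k$ is bounded by some $B$, and by uniform continuity there is $\lambda>0$ such that $b_k\le\frac12$ whenever $\|s_k\|\le\lambda$. Hence $0\le b_k\le\frac12+(B/\lambda)\|s_k\|$ for all $k$, which is the second condition in (14). □

*Remark 4.1* Lemma 4.1 also proves the theorem of Gilbert and Nocedal [7, Theorem 4.3]. That theorem concerns directions $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k\ge0$, bounded iterates, sufficient descent, the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ [12], and Property (∗). If the gradients stay away from zero, sufficient descent and the Zoutendijk condition force $\|d_k\|\to\infty$. Property (∗) then supplies $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ when $\|s_k\|\le\lambda$. Thus (14) holds with $b_k=\beta_k$, $M=\sup_k\|g_k\|$ and $K=b/\lambda$, a contradiction.

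*Remark 4.2* Boundedness of the iterates cannot be omitted from Theorem 4.2. For any $0<\delta<\sigma<1$, Diao [13, Theorem 1] constructs a smooth function on $\mathbb R^2$, bounded below and with a Lipschitz continuous gradient, on which the Hestenes–Stiefel method takes Wolfe steps with $g_{k+1}^Td_k=0$ and $\|g_k\|=1$ for all $k$. Along these iterates $t_k=0$ and $g_{k+1}^Ty_k\ge0$. Hence (7) is the Hestenes–Stiefel direction and is never truncated, so Algorithm 3.1 without restarts can follow the same iterates.

## 5 Conclusions

We have given a short proof of the global convergence theorem of Kou and Dai. Under the parameter conditions (11) and (12), every bounded sequence generated by the modified SSML-BFGS method on a continuously differentiable function has a stationary accumulation point. Beyond routine estimates, the proof consists of the two relations (15) and (16). A step can raise $\ln\|d_k\|$ only in proportion to its length, and, up to a vanishing error, that length is added to the bounded quantity $x_k^Tu_k$.

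Lemma 4.1 asks only that each direction be a nonnegative multiple of the previous one plus a bounded vector, with the multiplier bounded as in (14). It may therefore shorten the analysis of other two-term and three-term methods whose convergence has so far been derived from Property (∗).
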